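# On Self-Testing and Self-Correction of Time-Bounded Samplers, Assuming Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Boolean constraints are hard to test, because their outputs range over exponentially many solutions. Barbarik and its successors get around this by running the sampler on auxiliary formulas. They are sound only if the sampler treats those formulas consistently with the original one, which is known as the *non-adversarial sampler assumption*. Barbarik also needs a second, ideal sampler.

We remove both requirements, assuming subexponentially secure indistinguishability obfuscation and one-way functions. The sampler may be malicious, but it is limited to $2^\lambda$ operations per call, while our running time is polynomial in $\lambda$. We encode a formula so that, whichever witness the sampler chooses to return, the decoded witness is uniform up to an exponentially small statistical error. One answered call to an untrusted SAT solver therefore yields an almost-uniform sample or an approximate model count.

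We then make an unmodified sampler test itself. Suppose it is a program of about $s$ bits. From $O(s/\gamma^2)$ samples and one further answered call, our algorithm Sahadeva estimates its distance from the target distribution to within $\gamma$. It needs neither the code nor the seeds, and its time is polynomial in the time allowed for drawing the samples. The samples may be correlated, and in that generality their number is optimal. With constantly many further calls, the limit on the sampler's time cannot be dropped unless the polynomial hierarchy collapses. These are feasibility results and do not give a practical tool.

## 1 Introduction

Constrained sampling underlies probabilistic inference, hardware simulation and software testing. Many samplers in use are heuristic, and even a sampler with a proof may be implemented incorrectly. Their outputs alone are of little help in finding out, since testing an arbitrary distribution for uniformity over $N$ solutions takes $\Theta(\sqrt N)$ samples (Paninski 2008).

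Chakraborty and Meel (2019) observed that a sampler can be given formulas other than the formula $\varphi$ under test. Their verifier Barbarik takes one witness from the sampler and one from an ideal sampler. It builds a formula that admits only these two, and checks whether the sampler favours either. This says something about $\varphi$ only if the sampler weighs the two witnesses on the new formula as it does on $\varphi$. Nothing obliges a sampler to do so, and it may be fair between two solutions while badly biased among $2^{90}$. Chakraborty and Meel therefore assumed this consistency, and they randomized the new formula in the hope that a sampler could not adapt to it. We ask *whether a sampler can be tested soundly when no component is trusted and the sampler is free to choose its answers to the test formulas.*

We show that it can, for samplers with bounded resources. We assume subexponentially secure indistinguishability obfuscation and one-way functions (Assumption 1), and we give each call a budget of $2^\lambda$ operations. Our algorithms take time polynomial in $\lambda$, so the budget can far exceed the cost of listing every solution of the formula we submit. The results are as follows.

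1. **One call turns any solver into a uniform sampler** (Theorem 1). A formula on $n$ variables is encoded as a formula with $n+O(\log\lambda)$ independent variables. The solver may refuse to answer, but it cannot bias the decoded witness by more than an exponentially small amount. One call also gives an approximate count (Corollary 2). The known sampler of Delannoy and Meel (2022) uses $O(\log n)$ calls to a solver that must be truthful.

2. **An unmodified sampler can be made to report its own distance from the target** (Theorems 2–4). Our verifier Sahadeva[^1] needs a bound $s$ on the sampler's code length and a bound $T$ on the time it takes to produce the samples. It uses $O((s+\log(1/\delta))/\gamma^2)$ samples and one further call, and its time is polynomial in $T$. The samples may be correlated and the target may be weighted.

3. **One test certifies the corrected sampler on all formulas** (Theorem 5). For a stateless sampler, $O(\log(1/\delta)/\varepsilon^2)$ calls give a guarantee for every satisfiable formula of a given size at once. Here $s$ and $T$ play no role.

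Section 5 examines the hypotheses. Samplers that keep state require $\Omega(s/\gamma^2)$ samples. Dropping the budget, even with polynomially many calls, is equivalent to a long-standing open problem about interactive proofs.

Our formulas contain obfuscated circuits and are far beyond present solvers. As in earlier work, we count calls to the sampler and the verifier's own time. The sampler may need exponential time to answer.

[^1]: In popular retellings of the Mahabharata, Sahadeva answers truthfully even when the answer harms his own side.

## 2 Notations and Preliminaries

For a formula or circuit $\Phi$ on $v$ variables, $R_\Phi$ is its set of witnesses, $\mu(\Phi)=|R_\Phi|/2^v$ is its density, and $|\Phi|\ge v$ is its size. We write $\mathrm{CNF}(\Phi)$ for the Tseitin encoding of a circuit. Each element of $R_\Phi$ extends to exactly one witness of $\mathrm{CNF}(\Phi)$, so the inputs of $\Phi$ form an *independent support*. Bit strings are identified with integers, $\log$ has base 2, and $d_{TV}$ is total variation distance.

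### 2.1 Samplers

A *sampler* $\mathcal G$ is a randomized machine that receives a CNF formula and returns a string. It may keep state between calls. Every SAT solver is a sampler in this sense.

**Definition 1.** *A call to $\mathcal G$ has* budget $B$ *if, once everything before the call is fixed, the answer is computed from the formula by a randomized circuit of size at most $B$. The sampler is* responsive *on a call if it returns a witness whenever the formula is satisfiable.*

A budget corresponds to a timeout, up to a polynomial overhead in the time, code and memory of $\mathcal G$.

A *target* is given by a satisfiable circuit $Q(y,u)$ with $y\in\{0,1\}^n$ and $u\in\{0,1\}^{n'}$. It is the distribution
$$q(y)=\frac{|\{u: Q(y,u)=1\}|}{|R_Q|}.$$
Taking $Q=\varphi$ and $n'=0$ gives the uniform distribution on $R_\varphi$. Taking $Q=\varphi(y)\wedge[u<\mathrm{wt}(y)]$ gives any integer weights computed by a circuit.

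### 2.2 Sampler Verifier

Calling $\mathcal G$ on $\varphi$ a total of $t$ times produces a *stream* $x=(x_1,\dots,x_t)$ of $n$-bit strings. A failure symbol, if needed, is encoded with one more bit. Let $P$ be the law of the stream, and let $p_i$ be the conditional law of $x_i$ given $x_{<i}$. We measure the sampler by
$$\Delta=\frac1t\sum_{i=1}^t d_{TV}(p_i,q).$$
For a stateless sampler, $\Delta$ is the distance between its output distribution and $q$. In general $\Delta$ depends on the stream, and it also charges the sampler for correlations.

**Definition 2.** *A circuit $U(c,r)$ with $c\in\{0,1\}^s$ and $r\in\{0,1\}^\rho$ is an* $s$-bit model *of the stream if there is a $c^*$ such that $U(c^*,r)$ has law $P$ when $r$ is uniform.*

Suppose $\mathcal G$ is a program of fewer than $s$ bits, including its initial state, and produces the stream within $T$ steps. Then a universal circuit of size $\mathrm{poly}(s,T,|\varphi|)$ is a model, and the verifier can build it without seeing the code. If the code is known, one can take $s=0$. A model says nothing about how $\mathcal G$ treats other formulas.

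**Definition 3.** *A* self-tester *is a polynomial-time algorithm with input $\varphi$, $Q$, $\gamma$, $\delta$ and a model of a stream whose length it specifies. It draws the stream, makes further calls to $\mathcal G$, and returns FAIL or a number $\widehat\Delta$. It has no other oracle, and it satisfies:*

1. *The probability that it returns a number with $|\widehat\Delta-\Delta|>\gamma$ is at most $\delta$.*
2. *If $\mathcal G$ is responsive on the further calls, then it returns a number with $|\widehat\Delta-\Delta|\le\gamma$ with probability at least $1-\delta$.*

### 2.3 Obfuscation

Two distributions are *$\kappa$-indistinguishable* if no circuit of size $2^\kappa$ tells them apart with advantage greater than $2^{-\kappa}$.

**Assumption 1.** *The following exist, with all algorithms running in polynomial time.*

- **(O)** *A randomized obfuscator $\mathrm{iO}(1^\kappa,C)$ that always outputs a circuit equivalent to $C$. The obfuscations of any two equivalent circuits of equal size are $\kappa$-indistinguishable.*
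- **(P)** *For all $\kappa,m,v$, a family of functions $F_K:\{0,1\}^m\to\{0,1\}^v$ indexed by a random key $K$. From $K$ and a point $z$ one can compute a punctured key $K\{z\}$, which evaluates $F_K$ everywhere except at $z$. For each fixed $z$, the pairs $(K\{z\},F_K(z))$ and $(K\{z\},w)$ are $\kappa$-indistinguishable, where $w$ is uniform and independent.*

After a polynomial rescaling of the security parameter, (O) is subexponentially secure indistinguishability obfuscation (Barak et al. 2012). Jain, Lin, and Sahai (2021) construct it from the subexponential hardness of well-studied problems. Part (P) follows from subexponentially secure one-way functions (Goldreich, Goldwasser, and Micali 1986; Boneh and Waters 2013).

## 3 Background

Barbarik has been extended to weighted targets and made faster (Meel, Pote, and Chakraborty 2020; Pote and Meel 2022). The first of these papers renames the assumption *subquery consistency* and poses the problem of checking it. Testers based on subcube conditioning likewise need the sampler's answers on restricted instances to be true conditional distributions (Kumar, Meel, and Pote 2023; Bhattacharyya et al. 2024).

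The closest testing result is that of Cavalar et al. (2025). They show that polynomially many samples, even correlated ones, suffice for identity testing when both the source and the target are efficiently samplable. Their verifier is efficient given a trusted NP oracle. They also show that, if one-way functions exist, no efficient verifier for a high-entropy target can work from samples alone. So it is known that a short description reduces the number of samples. What we add is that the sampler under test can replace the trusted oracle. We also estimate the distance, and we allow targets that are hard to sample.

Uniform generation is possible with a trusted NP oracle (Bellare, Goldreich, and Petrank 2000). Chakraborty et al. (2023) prove that approximate counting needs $\widetilde\Omega(\log n)$ solver calls of the form $\varphi\wedge\psi$. Our single call is not of that form.

Our encoding obfuscates a circuit composed with a pseudorandom function. This is the construction of Canetti et al. (2015) for obfuscating probabilistic circuits, and Theorem 1(c) is their hybrid argument. The proof method is the punctured programming of Sahai and Waters (2014). Ilango and Lombardi (2025) use obfuscation for worst-case to average-case reductions for circuit satisfiability. A recent preprint (arXiv:2612.47498) embeds a formula so that its witnesses create many extra preimages, which an inverter cannot avoid. The idea that a bounded algorithm cannot steer away from hidden solutions thus appears in that line of work, and the satisfiability case of Corollary 2 is close to it. To our knowledge, the consequences for sampling, counting and testing are new.

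The statistical ingredients are standard. We use a Hellinger bound on likelihood ratios (Barron and Cover 1991), distance estimation from probability ratios (Canonne and Rubinfeld 2014), and the link between postselection and approximate counting (O'Donnell and Say 2018). The terms *self-testing* and *self-correction* come from Blum, Luby, and Rubinfeld (1993).

## 4 Sahadeva Algorithm

Sahadeva (Algorithm 1) has two subroutines.

Audit builds a circuit $\Psi$ such that most witnesses of $\Psi$ reveal $\Delta$. A witness contains a candidate program $c$ and two kinds of blocks. The *replay blocks* ask for seeds on which $c$ reproduces the observed stream, so programs that explain the stream well own almost all the witnesses. Each *comparison block* contains a bit whose odds compare the probability of $x_i$ under $c$ with its probability under $q$. This resembles the comparison that Barbarik asks the sampler to make, except that the odds now come from the number of witnesses.

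A dishonest sampler given $\Psi$ would return one of the few misleading witnesses. Scramble prevents this by giving the witnesses secret names. The sampler may list all the valid names, but it cannot tell which witness a name stands for.

Let $g(\theta)=\max\{0,\,2-1/\theta\}$, with $g(0)=0$. This function maps $[0,1]$ to $[0,1]$ and is 4-Lipschitz.

---

**Algorithm 1** Sahadeva$(\mathcal G,\varphi,Q,U,\gamma,\delta,\lambda)$

1. $\Lambda\leftarrow\ln(2^{s+3}/\delta)$; $\;t\leftarrow\lceil 75\Lambda/\gamma^2\rceil$; $\;k\leftarrow\lceil 100/\gamma^2\rceil$.
2. Call $\mathcal G$ on $\varphi$ a total of $t$ times to obtain $x$.
3. $\Psi\leftarrow\mathrm{Audit}(x)$; $\;(\hat\varphi,K)\leftarrow\mathrm{Scramble}(\Psi,\lambda)$.
4. Call $\mathcal G$ on $\hat\varphi$. If the answer is not a witness, **return** FAIL.
5. Decode the answer to a witness $w$ of $\Psi$.
6. For each $i\le t$, let $\hat\theta_i$ be the mean of the bits $b$ that $w$ assigns in the $k$ comparison blocks for $i$.
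7. **return** $\widehat\Delta=\frac1t\sum_i g(\hat\theta_i)$.

---

**Algorithm 2** Audit$(x)$

1. $\ell\leftarrow tn+\lceil\log(32/\delta)\rceil$.
2. Choose a uniformly random affine map $h:\mathbb F_2^\ell\to\mathbb F_2^\rho$, and set $V(c,r)=U(c,h(r))$.
3. $M\leftarrow tk(1+\ell+n+n')$; $\;J\leftarrow s+M+\lceil\log(8/\delta)\rceil$.
4. **return** the conjunction $\Psi$ of the following blocks, which share $c\in\{0,1\}^s$ and no other variable.
   - $J$ replay blocks, each with a variable $r\in\{0,1\}^\ell$ and the constraint $V(c,r)=x$.
   - For each $i\le t$, $k$ comparison blocks, each with variables $(b,r,y,u)$ and the constraint
$$Q(y,u)\wedge[V(c,r)_{<i}=x_{<i}]\wedge[b=1\Rightarrow V(c,r)_i=x_i]\wedge[b=0\Rightarrow y=x_i].$$

---

**Algorithm 3** Scramble$(\Phi,\lambda,m)$

Here $\Phi$ has $v$ inputs, and by default $m=v+\lceil\log\lambda\rceil+1$.

1. $\kappa\leftarrow c_1(\lambda+m+|\Phi|)$, where $c_1$ is a large constant.
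2. Draw a key $K$ for $F_K:\{0,1\}^m\to\{0,1\}^v$.
3. Let $C_K$ be the circuit $z\mapsto\Phi(F_K(z))$, padded to size $\kappa^{c_2}$, where $c_2$ is a large constant.
4. **return** $\hat\varphi=\mathrm{CNF}(\mathrm{iO}(1^\kappa,C_K))$ and the secret key $K$.

A witness of $\hat\varphi$ whose input part is $z$ *decodes* to $F_K(z)$, which lies in $R_\Phi$.

---

### 4.1 Theoretical Analysis

We analyse Scramble first, and then prove the completeness and soundness of Sahadeva.

#### Scrambling

**Theorem 1.** *Suppose Assumption 1 holds, and let $\mathcal G$ be called with budget $2^\lambda$ on the formula $\hat\varphi$ from $\mathrm{Scramble}(\Phi,\lambda,m)$. Let $\sigma(\Phi)$ be the probability that it returns a witness.*

*(a) The formula $\hat\varphi$ is unsatisfiable with probability at most $\exp(-2^m\mu(\Phi))+2^{-\lambda-1}$. For satisfiable $\Phi$ and the default $m$, this is at most $2^{-\lambda}$.*

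*(b) For every $w\in R_\Phi$, the probability $\pi_w$ that $\mathcal G$ returns a witness that decodes to $w$ satisfies*
$$\left|\pi_w-\frac{\sigma(\Phi)}{|R_\Phi|}\right|\le\frac{2^{-\lambda}}{|R_\Phi|}.$$

*(c) If $\Phi'$ has the same size and the same number of inputs as $\Phi$, then*
$$|\sigma(\Phi)-\sigma(\Phi')|\le 2^m|\mu(\Phi)-\mu(\Phi')|+2^{-\lambda}.$$

*Proof.* Choose $c_2$ so that every circuit obfuscated below can be padded to size $\kappa^{c_2}$. Every distinguisher below has size at most $(2^\lambda+2^m)\,\mathrm{poly}(\kappa)$. Choose $c_1$ so that this is at most $2^\kappa$ and so that $\kappa\ge\lambda+m+v+3$. For a circuit $C$, let $A(C)$ be the input part of the answer of $\mathcal G$ on $\mathrm{CNF}(\mathrm{iO}(1^\kappa,C))$, or $\bot$ if that answer is not a witness.

(a) Let $a_j$ be the probability that $C_K(z)=0$ for all $z<j$. Consider the distinguisher that receives $(K\{j\},w)$ and accepts if $\Phi(w)=0$ and $\Phi(F_K(z))=0$ for all $z<j$. By (P),
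$$a_{j+1}\le(1-\mu(\Phi))\,a_j+2^{-\kappa}.$$
Hence $a_{2^m}\le\exp(-2^m\mu(\Phi))+2^{m-\kappa}$. For satisfiable $\Phi$ and the default $m$ we have $2^m\mu(\Phi)\ge2\lambda$, and $e^{-2\lambda}\le 2^{-\lambda-1}$.

(b) Fix $z\in\{0,1\}^m$ and $w\in R_\Phi$. Let $C_{K,z}$ be the circuit that outputs 1 at $z$ and uses $K\{z\}$ to compute $\Phi(F_K(z'))$ at every other point $z'$. It does not depend on $w$, and it depends on $K$ only through $K\{z\}$.

For each key with $F_K(z)=w$, the circuits $C_K$ and $C_{K,z}$ are equivalent, because $\Phi(w)=1$. Applying (O) to each such key and averaging gives
$$\Big|\Pr[F_K(z)=w,\ A(C_K)=z]-\Pr[F_K(z)=w,\ A(C_{K,z})=z]\Big|\le2^{-\kappa}.$$
The second event can be tested from the pair $(K\{z\},F_K(z))$. So (P) gives
$$\Big|\Pr[F_K(z)=w,\ A(C_{K,z})=z]-2^{-v}\Pr[A(C_{K,z})=z]\Big|\le2^{-\kappa}.$$
Summing over $z$ yields $|\pi_w-\alpha|\le2^{m+1-\kappa}$, where $\alpha=2^{-v}\sum_z\Pr[A(C_{K,z})=z]$ does not depend on $w$. The average of $\pi_w$ over $R_\Phi$ is $\sigma(\Phi)/|R_\Phi|$. Each $\pi_w$ is therefore within $2^{m+2-\kappa}\le2^{-\lambda-v}\le 2^{-\lambda}/|R_\Phi|$ of that average.

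(c) For $0\le j\le2^m$, let $D_j(z)$ equal $\Phi'(F_K(z))$ if $z<j$ and $\Phi(F_K(z))$ otherwise. The two extreme circuits are equivalent to those that Scramble obfuscates for $\Phi$ and $\Phi'$.

For $j<2^m$ and a bit $e$, let $D_j^e$ output $e$ at $j$ and use $K\{j\}$ to agree with $D_j$ elsewhere. Then $D_j$ is equivalent to $D_j^e$ with $e=\Phi(F_K(j))$, and $D_{j+1}$ is equivalent to $D_j^e$ with $e=\Phi'(F_K(j))$. By (P), these two bits may be replaced by independent bits with means $\mu(\Phi)$ and $\mu(\Phi')$. So the probability that $A\ne\bot$ changes by at most $4\cdot2^{-\kappa}+|\mu(\Phi)-\mu(\Phi')|$ from $D_j$ to $D_{j+1}$. Summing over $j$ and adding $2\cdot 2^{-\kappa}$ for the two ends proves the claim. ∎

Part (b) is a statistical statement, so it holds however the decoded witness is later used. In particular, for satisfiable $\Phi$ and every set $B\subseteq R_\Phi$,
$$\Pr[\text{the answer is a witness that decodes into }B]\le\frac{|B|}{|R_\Phi|}+2^{-\lambda}.\tag{1}$$

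For the rest of Section 4.1, let $\gamma,\delta\in(0,1)$ and $\lambda\ge\log(8/\delta)$. The *standing hypotheses* are that Assumption 1 holds, that $U$ is an $s$-bit model of the stream, and that the call in line 4 has budget $2^\lambda$. Let $P_c$ be the law of $V(c,r)$ for uniform $r$. It depends on $h$, which is independent of $x$.

#### Completeness

**Theorem 2.** *Under the standing hypotheses, if $\mathcal G$ is responsive in line 4, then Sahadeva returns FAIL with probability at most $\delta/4$.*

*Proof.* Let $E_1$ be the event $P_{c^*}(x)\ge P(x)/2$. Fix $x$ with $P(x)>0$. The values $h(r)$ are uniform and pairwise independent, so $P_{c^*}(x)$ has mean $P(x)$ and variance at most $2^{-\ell}P(x)$. By Chebyshev's inequality,
$$\Pr[\neg E_1]\le\sum_{x:P(x)>0}P(x)\cdot\frac{4}{2^\ell P(x)}\le4\cdot2^{tn-\ell}\le\frac\delta8.$$
If $P_c(x)>0$, then every block is satisfiable for that $c$: take a seed with $V(c,r)=x$, the bit $b=1$, and any witness of $Q$. So $\Psi$ is satisfiable on $E_1$. By Theorem 1(a), $\hat\varphi$ is then satisfiable except with probability $2^{-\lambda}\le\delta/8$. ∎

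Completeness does not require $\mathcal G$ to be uniform on the test formula. Any witness will do.

#### Soundness

**Theorem 3.** *Under the standing hypotheses, the probability that Sahadeva returns a number with $|\widehat\Delta-\Delta|>\gamma$ is at most $3\delta/4$.*

*Proof.* Put $\beta=\gamma/5$, so that $t\beta^2\ge3\Lambda$ and $2/\sqrt k\le\beta$.

Let $p_{c,i}$ be the law under $P_c$ of the $i$-th sample given the prefix $x_{<i}$. If that prefix has probability zero under $P_c$, set $p_{c,i}=q$. In either case $P_c(x)=\prod_i p_{c,i}(x_i)$. Define
$$d_{c,i}=d_{TV}(p_i,p_{c,i}),\qquad f_{c,i}(y)=\max\Big\{0,\,1-\frac{q(y)}{p_{c,i}(y)}\Big\},$$
with $f_{c,i}(y)=0$ when $p_{c,i}(y)=0$. For fixed $h$ and $c$, both are determined by $x_{<i}$. Call $c$ *good* if $\frac1t\sum_i d_{c,i}\le\beta$, and *bad* otherwise.

**Claim 1.** *With probability at least $1-\delta/8$, every bad $c$ has $P_c(x)\le P(x)/4$.*

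*Proof.* Fix $h$ and $c$. Any two distributions $p,p'$ at distance $d$ satisfy $\sum_y\sqrt{p(y)p'(y)}\le\sqrt{1-d^2}\le e^{-d^2/2}$. Hence each factor of
$$X_c=\prod_{i=1}^t\sqrt{\frac{p_{c,i}(x_i)}{p_i(x_i)}}\;e^{d_{c,i}^2/2}$$
has conditional expectation at most 1 given $x_{<i}$, and so $\mathbb E X_c\le1$. By Markov's inequality and a union bound, $X_c\le e^\Lambda$ for all $c$, except with probability $2^se^{-\Lambda}=\delta/8$. A bad $c$ has $\sum_i d_{c,i}^2\ge t\beta^2\ge3\Lambda$ by Cauchy–Schwarz. For such a $c$,
$$P_c(x)/P(x)=X_c^2\,e^{-\sum_i d_{c,i}^2}\le e^{-\Lambda}\le1/4.\qquad∎$$

**Claim 2.** *With probability at least $1-\delta/8$, every good $c$ has $\big|\frac1t\sum_i f_{c,i}(x_i)-\Delta\big|\le3\beta$.*

*Proof.* The mean of $f_{c,i}$ under $p_{c,i}$ is exactly $d_{TV}(p_{c,i},q)$. Since $0\le f_{c,i}\le1$, its mean under $p_i$ differs from this by at most $d_{c,i}$. The triangle inequality then gives
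$$\big|\mathbb E_{y\sim p_i}f_{c,i}(y)-d_{TV}(p_i,q)\big|\le2d_{c,i}.$$
For fixed $h$ and $c$, the terms $f_{c,i}(x_i)-\mathbb E_{y\sim p_i}f_{c,i}(y)$ are martingale differences. Given the past, each lies in an interval of length 1. By the Azuma–Hoeffding inequality, their average exceeds $\beta$ in absolute value with probability at most $2e^{-2t\beta^2}\le e^{-\Lambda}$. A union bound over $c$ finishes the proof. ∎

Let $E$ be the intersection of $E_1$ with the events in Claims 1 and 2. It is determined by $(x,h)$, and $\Pr[\neg E]\le3\delta/8$. Let $B$ be the set of witnesses of $\Psi$ for which lines 6–7 give $|\widehat\Delta-\Delta|>\gamma$.

**Claim 3.** *On $E$, the circuit $\Psi$ is satisfiable and $|B|/|R_\Psi|\le\delta/4$.*

*Proof.* Let $W_c$ be the number of witnesses with program $c$. It is zero if $P_c(x)=0$. Otherwise the comparison blocks, which have $M$ variables in total, have between 1 and $2^M$ joint solutions. Thus
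$$(2^\ell P_c(x))^J\le W_c\le2^M(2^\ell P_c(x))^J.$$
On $E$ we have $P_{c^*}(x)>0$, and every bad $c$ has $P_c(x)\le P_{c^*}(x)/2$. A uniform witness therefore has a bad program with probability at most
$$\sum_{c\text{ bad}}\frac{W_c}{W_{c^*}}\le2^{s+M-J}\le\frac\delta8.$$

Now condition a uniform witness on a good program $c$ with $W_c>0$. The blocks become independent. A comparison block for $i$ has

- $2^\ell P_c(x_{<i})\,|R_Q|\,p_{c,i}(x_i)$ solutions with $b=1$, and
- $2^\ell P_c(x_{<i})\,|R_Q|\,q(x_i)$ solutions with $b=0$.

Its bit has mean $\theta_i=p_{c,i}(x_i)/(p_{c,i}(x_i)+q(x_i))$, and $g(\theta_i)=f_{c,i}(x_i)$.

The errors $|g(\hat\theta_i)-g(\theta_i)|$ are independent and lie in $[0,1]$. Each has mean at most $4\,\mathbb E|\hat\theta_i-\theta_i|\le2/\sqrt k\le\beta$. By Hoeffding's inequality, their average exceeds $2\beta$ with probability at most $e^{-2t\beta^2}\le\delta/8$. When it does not, Claim 2 gives $|\widehat\Delta-\Delta|\le5\beta=\gamma$. ∎

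Finally, fix $(x,h)\in E$ and the state of $\mathcal G$ after line 2. This fixes $\Psi$ and $B$, while the randomness of Scramble is still fresh. By (1), the answer decodes into $B$ with probability at most $\delta/4+\delta/8$. Adding $\Pr[\neg E]$ proves the theorem. ∎

Claims 1–3 use no cryptography. If an ideal sampler is available and is run once on $\mathrm{CNF}(\Psi)$, the estimate is within $\gamma$ with probability at least $1-5\delta/8$. This needs neither Assumption 1 nor a budget.

#### Query Complexity

**Theorem 4.** *Sahadeva makes $t=O((s+\log(2/\delta))/\gamma^2)$ calls on $\varphi$ and one further call. Its own time is polynomial in $|U|$, $|Q|$, $\lambda$, $1/\gamma$ and $\log(1/\delta)$. The test formula has an independent support of size $v+O(\log\lambda)$, where $v=\mathrm{poly}(n,n',s,1/\gamma,\log(1/\delta))$.*

*Proof.* The circuit $\Psi$ has $v=s+J\ell+M$ inputs and consists of $J+tk$ blocks of polynomial size. Scramble runs in polynomial time. ∎

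The map $h$ is what keeps $v$ independent of the sampler's running time. Exhaustive search solves the test formula in $2^v\,\mathrm{poly}(|\Psi|,\lambda)$ operations. So a sampler can be responsive within the budget already at $\lambda=2v+O(\log|\Psi|)$.

Theorems 2–4 give the guarantee that Chakraborty and Meel asked of a sampler verifier.

**Corollary 1.** *Let $0\le\varepsilon<\eta\le 2$, and let $\mathcal G$ be stateless. Under the standing hypotheses, there is a test that uses $O((s+\log(2/\delta))/(\eta-\varepsilon)^2)$ calls and has these properties.*

- *If $\mathcal G(\varphi)$ has $\ell_1$-distance at least $\eta$ from uniform on $R_\varphi$, the test rejects with probability at least $1-\delta$.*
- *If the distance is at most $\varepsilon$ and $\mathcal G$ is responsive, the test accepts with probability at least $1-\delta$.*

*Proof.* Run Sahadeva with $Q=\varphi$ and $\gamma=(\eta-\varepsilon)/5$. Accept exactly when it returns a number $\widehat\Delta\le(\varepsilon+\eta)/4$. The $\ell_1$-distance is $2\Delta$, so Theorems 2 and 3 apply. ∎

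### 4.2 Correcting a Sampler

Theorem 1 with $\Phi=\varphi$ already turns any responsive solver within the budget into an almost-uniform generator that makes one call. The same holds for counting.

**Corollary 2.** *Suppose Assumption 1 holds. Let $\varepsilon,\delta\in(0,1)$ and $\lambda\ge\log(2/\delta)$. There is an algorithm, with time polynomial in $|\varphi|$, $1/\varepsilon$ and $\lambda$, that makes one call with budget $2^\lambda$ and returns FAIL or a number. The probability that it returns a number not within a factor $1+\varepsilon$ of $|R_\varphi|$ is at most $\delta$. A responsive solver causes FAIL with probability at most $2^{-\lambda}$.*

*Proof.* Let $\varphi$ have $n$ variables and $N$ witnesses. For each $j=0,\dots,n$, take $O(\log(2n/\delta)/\varepsilon^2)$ copies, on disjoint variables, of
$$(b\wedge\varphi(y))\vee(\neg b\wedge[y<2^j]).$$
The conjunction of all the copies is satisfiable. Scramble it, call the solver and decode. Let $\hat\theta_j$ be the mean of the bits $b$ at level $j$. Return 0 if all these bits are 0. Otherwise choose the $j$ for which $\hat\theta_j$ is nearest to $1/2$, and return $2^j\hat\theta_j/(1-\hat\theta_j)$, or an arbitrary number if $\hat\theta_j=1$.

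If $N=0$, every witness gives the answer 0. Suppose $N\ge1$, and let $\theta_j=N/(N+2^j)$. By Hoeffding's inequality, all but a $\delta/2$ fraction of the witnesses have $|\hat\theta_j-\theta_j|\le\varepsilon/40$ for every $j$. Some $\theta_j$ lies in $[1/2,2/3)$, so for these witnesses the chosen $j$ has $\theta_j,\hat\theta_j\in[1/4,3/4]$. On this interval $\ln\frac{\theta}{1-\theta}$ is $\frac{16}3$-Lipschitz. The logarithm of the answer is thus within $2\varepsilon/15\le\ln(1+\varepsilon)$ of $\ln N$. Now apply (1) and Theorem 1(a). ∎

In particular, a solver within the budget can convince us that $\varphi$ is unsatisfiable by returning one satisfying assignment of another formula.

The only freedom left to a corrected sampler is to give no answer. We now arrange that it does so about equally often on all satisfiable formulas. Its failure rate can then be measured once, on a trivial formula.

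Fix $n$, a size bound $L$ and $\varepsilon\in(0,1)$. Put $H=\lceil n/\varepsilon\rceil$, $m=n+H+\lceil\log\lambda\rceil+2$ and $d=m+\lambda$. The procedure $\mathrm{Correct}(\varphi)$ is as follows.

1. Choose $\omega$ uniformly among the multiples of $2^{-d}$ in $[0,H)$.
2. Compute an integer $a\le2^d$ with $|a-2^{d-\omega}|\le1$.
3. Let $\Phi(y,u)=\varphi(y)\wedge[u<a]$, with $u\in\{0,1\}^d$, padded to a size that depends only on $n,L,d$.
4. Call $\mathcal G$ on $\mathrm{Scramble}(\Phi,\lambda,m)$. If it returns a witness, decode it and output $y$.

The constraint $[u<a]$ plays the role of the chain formulas in Barbarik. Let $\mathrm{succ}(\varphi)$ be the probability of an output, and let $\varphi_0$ be the formula $[y=0]$.

**Theorem 5.** *Suppose Assumption 1 holds, and let $\mathcal G$ be stateless with budget $2^\lambda$. For every satisfiable $\varphi$ with $n$ variables and size at most $L$:*

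*(a) Each witness is output with probability within $2^{-\lambda}/|R_\varphi|$ of $\mathrm{succ}(\varphi)/|R_\varphi|$.*

*(b) If $\mathcal G$ is responsive, then $\mathrm{succ}(\varphi)\ge1-2^{-\lambda}$.*

*(c) $|\mathrm{succ}(\varphi)-\mathrm{succ}(\varphi_0)|\le\varepsilon+2^{2-\lambda}$.*

*Hence, with probability at least $1-\delta$, a total of $O(\log(2/\delta)/\varepsilon^2)$ runs on $\varphi_0$ determine $\mathrm{succ}(\varphi)$ to within $2\varepsilon+2^{2-\lambda}$ for all such $\varphi$ at once.*

*Proof.* Let $N=|R_\varphi|$. For (a), sum Theorem 1(b) over $u<a$ and average over $\omega$. For (b), note that $\mu(\Phi)\ge2^{-n-H-1}$. So $2^m\mu(\Phi)\ge2\lambda$, and Theorem 1(a) applies.

For (c), let $\tau\in[0,n]$ be $\log N$ rounded down to a multiple of $2^{-d}$. Couple the run on $\varphi$ with the run on $\varphi_0$ by setting $\omega_0=(\omega-\tau)\bmod H$. Except with probability $\tau/H\le\varepsilon$, we have $\omega_0=\omega-\tau$. The two densities are then within $2^{-d}$ of $N2^{-n-\omega}$ and $2^{\tau-n-\omega}$ respectively, and these two numbers differ by at most $2^{-d}$. By Theorem 1(c), the success probabilities differ by at most $3\cdot2^{m-d}+2^{-\lambda}=2^{2-\lambda}$. The last statement follows from Hoeffding's inequality. ∎

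## 5 Evaluation of the Hypotheses

We report no experiments. Instead we ask which costs and hypotheses of Sahadeva could be avoided. Theorems 6 and 7 do not use Assumption 1.

### 5.1 Sample Requirement

**Theorem 6.** *There are constants $c_3,c_4>0$ with the following property. Let $\gamma\le1/8$ and $s\ge c_3\log(1/\gamma)$, and let $\varphi$ be a tautology on one variable. Suppose an algorithm estimates $\Delta$ to within $\gamma$, with probability at least $3/4$, for every responsive stateful sampler whose stream comes from a polynomial-time program of fewer than $s$ bits. Then it needs more than $c_4s/\gamma^2$ calls on $\varphi$, whatever its running time and its calls on other formulas.*

*Proof.* Let $t=\lfloor c_4s/\gamma^2\rfloor$, let $\theta$ be the power of two in $(4\gamma,8\gamma]$, and let $\xi=\frac14e^{-t\theta^2/2}$. Alon et al. (1992) give an efficient map from $O(\log(t/\xi))$ random bits to a vector $a\in\{\pm1\}^t$ such that $|\mathbb E\prod_{i\in S}a_i|\le\xi$ for every nonempty $S$.

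We compare two samplers with outputs in $\{\pm1\}$. The first outputs fair signs and has $\Delta=0$. The second has a seed for $a$ in its code, and outputs independent signs with means $\theta a_i$. It has $\Delta=\theta/2>2\gamma$. Its length is $O(c_4s+\log s+\log(1/\gamma))$, which is less than $s$ for suitable constants. Both samplers answer all other formulas with the same fixed solver, so those calls carry no information.

Choose the seed at random. Relative to the uniform distribution, the second stream has density $\mathbb E_a\prod_i(1+\theta a_ix_i)$. By Parseval's identity, its $\chi^2$-divergence from uniform is
$$\sum_{S\ne\emptyset}\theta^{2|S|}\Big(\mathbb E\prod_{i\in S}a_i\Big)^2\le\xi^2(1+\theta^2)^t\le\frac1{16}.$$
So the two streams are at total variation distance at most $1/8$. An estimator that used at most $t$ samples would distinguish them with advantage at least $1/2$. ∎

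### 5.2 The Budget

Call a self-tester *budget-free* if Definition 3 holds with no limit on the resources that $\mathcal G$ spends on the further calls. Fix $\gamma=1/5$, $\delta=1/4$ and uniform targets.

**Theorem 7.** *A budget-free self-tester exists if and only if UNSAT has an interactive proof whose honest prover runs in probabilistic polynomial time with an NP oracle. If some budget-free self-tester makes only $O(1)$ further calls, then the polynomial hierarchy collapses.*

*Proof.* Suppose a budget-free self-tester exists. Given a CNF $\psi(y)$, let
$$\varphi(b,y)=\bigwedge_{C\in\psi}(\neg b\vee C)\ \wedge\ \bigwedge_j(b\vee\neg y_j).$$
Its witnesses are the all-zero string and the strings $(1,y)$ with $y\in R_\psi$. The all-zero stream has a trivial model. It has $\Delta=0$ if $\psi$ is unsatisfiable, and $\Delta\ge1/2$ otherwise.

The verifier of the interactive proof runs the self-tester on this stream and forwards the further calls to the prover. It accepts if the result is a number $\widehat\Delta\le1/5$. If $\psi$ is unsatisfiable, a prover that finds witnesses with an NP oracle succeeds with probability at least $3/4$. Otherwise no prover succeeds with probability above $1/4$.

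With $O(1)$ further calls this proof has $O(1)$ rounds. Then $\mathrm{coNP}\subseteq\mathrm{AM}$ (Goldwasser and Sipser 1986; Babai and Moran 1988), and the hierarchy collapses (Boppana, Håstad, and Zachos 1987).

Conversely, suppose such an interactive proof exists, and repeat it to make its errors exponentially small. We simulate an NP oracle as follows. Give the query, as a CNF, to $\mathcal G$, and answer yes if it returns a witness. Otherwise run both parties of the interactive proof, using $\mathcal G$ as the prover's oracle. Answer no if the verifier accepts, and return FAIL if it rejects.

Any $\mathcal G$ defines some prover strategy, so a wrong answer is exponentially unlikely. For responsive $\mathcal G$, so is FAIL. Bellare, Goldreich, and Petrank (2000) generate a uniform witness in polynomial time with an NP oracle, with a failure probability that repetition makes exponentially small. Run their generator on $\Psi$ with the simulated oracle, and then apply lines 6–7 of Algorithm 1. Up to exponentially small error, the outcome is either FAIL or the outcome with a true oracle. Claims 1–3 then give both conditions of Definition 3. ∎

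Such a proof for UNSAT would give SAT an instance checker in the sense of Blum and Kannan (1995). To our knowledge, the existence of either remains open.

### 5.3 Hardness of the Last Call

If one-way functions exist, a short program can sample a tautology with a pseudorandom generator. Its output is far from uniform, yet it looks uniform to every polynomial-time algorithm (Cavalar et al. 2025). A self-tester therefore needs at least one further call. For the same reason, no polynomial-time algorithm can solve all of its test formulas, since the two together would break the generator. Sahadeva hands this unavoidable work to the sampler without having to trust it.

## 6 Conclusion

Assuming subexponentially secure obfuscation and one-way functions, bounds on a sampler's resources can replace both the non-adversarial sampler assumption and the ideal reference sampler. One call makes any solver within the budget sample almost uniformly. One call beyond the samples themselves makes a sampler with a short program reveal its distance from the target. It remains open whether a weaker assumption than obfuscation suffices, and whether a much lighter encoding works against the restricted solvers used in practice.
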